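# Circular Ones Matrices and the Cost of Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integer hull of a packing polytope with an $m\times n$ circular ones matrix and an integral right-hand side is the convex hull of its slices, each of which is described by $m+n$ inequalities. Eisenbrand, Oriolo, Stauffer and Ventura built their proof of Ben Rebea's conjecture on this fact. It gives an extended formulation of size $O((m+n)T)$ for the convex hull of $T$ slices.

We show that for general right-hand sides the factor $T$ cannot be avoided. For every $2\le T\le N^{1/4}$ we construct a system with $\Theta(N)$ rows, $\Theta(N)$ binary variables and right-hand sides of size $O(N)$, in which the convex hull of $T$ consecutive slices has extension complexity $\Omega(NT/\log^3N)$. The same bound holds for the whole integer hull, which can therefore require $\Omega(N^{5/4}/\log^3N)$ inequalities, although its rectangle covering number is $O(N)$.

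We also show that the theorem on two consecutive facet coefficients needs a uniform right-hand side. With right-hand sides 1 and 2, a facet can have more than $n/3$ different coefficients.

## 1 Introduction

A matrix $A\in\{0,1\}^{m\times n}$ is a *circular ones matrix* if its columns can be arranged on a circle so that the support of each row is an interval. For such a matrix, with no zero column, and a positive integer vector $b$, let

$$P=\{x\in\mathbb R^n \mid Ax\le b,\ x\ge 0\},$$

and let $P_I$ be the integer hull of $P$. For $b=\mathbf 1$ one obtains the stable set polytopes of circular interval graphs. These were the last open case of Ben Rebea's conjecture on quasi-line graphs, which was settled by Eisenbrand, Oriolo, Stauffer and Ventura [8].

Their proof starts from an observation that goes back to Bartholdi, Orlin and Ratliff [4]: for every integer $\beta$, the *slice* $P\cap\{x\mid \mathbf 1x=\beta\}$ is integral. For arbitrary $b$ they deduce that $P$ has split rank one and, extending work of Gijswijt, that one can separate over $P_I$ in time $O(mn)$. For $b=\alpha\mathbf 1$ they prove that the coefficients of each facet take at most two values, which are consecutive integers. Bianchi, Nasini, Tolomei and Torres [6] later developed the corresponding theory for covering problems.

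### The Slicing Formulation

The *extension complexity* $\operatorname{xc}(Q)$ of a polyhedron $Q$ is the least number of inequalities in a description of a polyhedron that maps affinely onto $Q$. By Balas' theorem on unions of polytopes [3], the convex hull of $T$ slices has extension complexity at most

$$(m+n+1)\,T. \tag{1}$$

If $P\subseteq[0,1]^n$, this gives $\operatorname{xc}(P_I)=O((m+n)n)$.

The bound (1) looks wasteful. It uses $T$ copies of a system in which only one right-hand side changes, whereas the separation algorithm never looks at more than two slices. One may therefore hope that the slices can share their inequalities. Our main result is that, in general, they cannot.

**Theorem 1.** *There is a constant $c>0$ with the following property. For all integers $N,T$ with $2\le T\le N^{1/4}$, there are a circular ones matrix $A$ with $\Theta(N)$ rows and columns and a positive integer vector $b$ with entries $O(N)$ such that $P\subseteq[0,1]^n$, and both $P_I$ and the convex hull of some $T$ consecutive slices have extension complexity at least*

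$$c\,\frac{NT}{\log^3N}.$$

Thus (1) is optimal up to a factor $O(\log^3N)$ in this range of $T$. For $P\subseteq[0,1]^n$ and $m=O(n)$, the largest possible value of $\operatorname{xc}(P_I)$ lies between $\Omega(n^{5/4}/\log^3n)$ and $O(n^2)$. We do not determine the exponent. The construction uses large, non-uniform right-hand sides, so it gives no bound for $b=\mathbf 1$.

Section 6 contains a second, much simpler example. It shows that the result of [8] on facet coefficients fails already for $b\in\{1,2\}^m$.

### Extended Formulations

Stable set polytopes of quasi-line graphs can have superpolynomial extension complexity, by Rothvoss' theorem on matchings [15]. That bound comes from line graphs and does not concern circular ones matrices, for which we know of no earlier lower bound that is superlinear in $m+n$. Among results on polytopes that do have compact formulations, we mention the $\Omega(n\log n)$ bound of Aprile et al. [2] for stable sets in bipartite graphs. Conforti, Di Summa and Faenza [7] proved that Balas' formulation for two general polytopes is optimal in a different sense, namely in the number of additional variables.

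We use Yannakakis' factorization theorem [16]. Within one slice, our slack matrix has the form "number of witnesses minus one", as in the work of Hrubeš [12] and of Göös, Jain and Watson [11]. We analyze it with the spread lemma [1, 5, 10, 14], whose application to matrices built from pointers follows Lovett et al. [13]. The new ingredients are the circular ones system itself and the comparison of different slices. Certain cuts have slack about $T^2$ on one slice and slack less than $T$ on the slices below it. This prevents a factorization from reusing its terms.

Throughout, $[k]=\{1,\dots,k\}$, $t^+=\max(t,0)$, and logarithms are to base 2.

## 2 Slicing and Factorization

Given finitely many points of a polyhedron and finitely many valid inequalities, their *slack matrix* records the slack of each inequality at each point. The *nonnegative rank* $\operatorname{rk}_+(S)$ is the least number of nonnegative rank-one matrices with sum $S$. We need the following direction of the factorization theorem.

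**Lemma 1 (Yannakakis [16]).** *Every slack matrix $S$ of a polyhedron $Q$ satisfies $\operatorname{rk}_+(S)\le\operatorname{xc}(Q)+1$.*

The usual lower bound on the nonnegative rank is the *rectangle covering number*, the least number of positive submatrices that cover all positive entries; see [9]. We first observe that it is too weak for our purpose.

**Proposition 1.** *If $P\subseteq[0,1]^n$, the slack matrix of the facets and vertices of $P_I$ has rectangle covering number $O(m+n)$.*

*Proof.* Let $\sigma(x)$ be the vector of slacks of the $m+n$ inequalities of $P$. By [8, Theorem 3], $P_I$ is described by these inequalities and by cuts whose slack can be written both as

$$\mu\,\sigma(x)+\mu_0(\beta-\mathbf 1x)\qquad\text{and as}\qquad \nu\,\sigma(x)+\nu_0(\mathbf 1x-\beta-1).$$

Here $\beta\in\mathbb Z$, $\mu,\nu\ge0$ and $\mu_0,\nu_0>0$ depend on the cut. Take one rectangle for each inequality of $P$. For each $t\in\{0,\dots,n\}$, take the cuts with $t\notin\{\beta,\beta+1\}$ against the vertices with $\mathbf 1x=t$.

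Finally, for each inequality $e$ of $P$ and each residue $\pi$ modulo 2, consider the vertices with $\sigma_e(x)>0$ and $\mathbf 1x\equiv\pi$. Take them against the cuts with $\mu_e>0$ and $\beta\equiv\pi$, and against the cuts with $\nu_e>0$ and $\beta+1\equiv\pi$. All these rectangles are positive, and they cover every positive entry. □

We must therefore use the sizes of the slacks. The next lemma does so. In its application, $g_\tau$ will represent a point in the $\tau$-th slice and $f_j$ an average of cuts.

**Lemma 2.** *Let $T\ge2$, $\eta>0$, and let $f_1,\dots,f_T,g_1,\dots,g_T\in\mathbb R^r_{\ge0}$ satisfy*

$$f_j\cdot g_\tau=\begin{cases}j-1-\tau&\text{if }\tau<j,\\ (T^2-1)(\tau-j+1)&\text{if }\tau\ge j.\end{cases} \tag{2}$$

*If $f_j(k)g_j(k)\le\eta$ for all $j\in[T]$ and $k\in[r]$, then $r\ge T^3/(3\ell\eta)$, where $\ell=\lceil\log(8T^2)\rceil$.*

*Proof.* Give the pair $(j,k)$ the weight $f_j(k)g_j(k)$. The total weight is $T^3-T\ge\frac34T^3$. Put $G_j(k)=\sum_{\tau\le j}g_\tau(k)$, with $G_0(k)=0$. Call $(j,k)$ a *jump* if $g_j(k)>G_{j-1}(k)$.

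The pairs that are not jumps have total weight at most

$$\sum_j\sum_{\tau<j}f_j\cdot g_\tau=\binom T3\le\frac{T^3}6 .$$

At a jump we have $G_j(k)>2G_{j-1}(k)$. Hence, if $(j,k)$ is followed by at least $\ell$ jumps with the same $k$, then $g_j(k)\le2^{-\ell}G_T(k)$. All products in (2) are at most $T^3$, so such pairs have total weight at most

$$2^{-\ell}\sum_{j,\tau}f_j\cdot g_\tau\le 2^{-\ell}T^5\le\frac{T^3}8 .$$

At most $\ell$ pairs remain for each $k$. Therefore $r\ell\eta\ge(\frac34-\frac16-\frac18)T^3\ge T^3/3$. □

## 3 From Difference Constraints to Circular Ones Matrices

Fix integers $2\le T\le q$ and put $p=T^2$. We introduce the *nodes*

$$z(i,a,a'),\qquad v(i,a),\qquad w(i,a,j),\qquad u(i,a),$$

where $i\in[p]$, $a,a'\in[q]$ and $j\in[T]$. The index $i$ is read modulo $p$. The number of nodes is $M=pq^2+pqT+2pq=\Theta(pq^2)$. Number them $1,\dots,M$ and place them clockwise on a circle: first all nodes $z$, then all nodes $v$, then the nodes $w$ in order of increasing $j$, and last all nodes $u$.

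Between node $h$ and its successor we place a block $B_h$ of $2\lambda_h$ columns. We take $\lambda_h=T+2$ if $h$ is the last node $v$ or if $h=M$, and $\lambda_h=2$ otherwise. This gives $n=4M+4T$ columns.

For a set $I$ of columns, write $x(I)$ for the sum of their variables. As in [4, 8], we pass to partial sums and define the affine functions

$$y(h)=\sum_{h'<h}\bigl(x(B_{h'})-\lambda_{h'}\bigr),\qquad \tau=\mathbf 1x-\frac n2 .$$

If $I$ is the interval of columns running clockwise from node $h$ to node $h'$, then

$$x(I)-\frac{|I|}2=\begin{cases}y(h')-y(h)&\text{if }h<h',\\ y(h')-y(h)+\tau&\text{if }h>h'.\end{cases} \tag{3}$$

Let $\delta_i=1$ for $i=p$ and $\delta_i=0$ for $i<p$. We define $P$ by $0\le x\le\mathbf 1$ and, for all indices, by

$$\begin{aligned}
y(w(i,a,j))&\ge y(u(i,a)), & y(w(i,a,j))&\ge y(v(i,a))+\tau-j,\\
y(z(i,a,a'))&\ge y(v(i,a)),\qquad & y(z(i,a,a'))&\ge y(u(i+1,a'))+\delta_i .
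\end{aligned} \tag{4}$$

By (3) and the order of the nodes, each of these constraints has the form $x(I)\le|I|/2+e$, with an interval $I$ and $e\in\{0,j,-1\}$. The upper bounds are also interval constraints. So $P$ is defined by a circular ones matrix with $\Theta(pq^2)$ rows and columns, and by positive integer right-hand sides of size $O(pq^2)$.

We now describe a family of split cuts. For $s\in[q]^p$ and $j\in[T]$, abbreviate

$$u_i=u(i,s_i),\quad v_i=v(i,s_i),\quad w_i=w(i,s_i,j),\quad z_i=z(i,s_i,s_{i+1}).$$

**Lemma 3.** *Every point that satisfies (4) and has integral $\tau$ satisfies*

$$\sum_{i=1}^p\bigl(y(w_i)-y(u_i)\bigr)+\sum_{i=1}^p\bigl(y(z_i)-y(v_i)\bigr)\ \ge\ \tau-j+1. \tag{5}$$

*In particular, (5) is valid for $P_I$.*

*Proof.* By the left column of (4), every summand is nonnegative. This settles the case $\tau\le j-1$. By the right column, the left-hand side of (5) is at least

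$$\sum_{i=1}^p\bigl(y(v_i)-y(u_i)+\tau-j\bigr)+\sum_{i=1}^p\bigl(y(u_{i+1})-y(v_i)+\delta_i\bigr)=p(\tau-j)+1 .$$

This settles the case $\tau\ge j$. □

Next we describe the points on which the cuts will be evaluated. A *labeling* is a map $\xi:[p]\times[q]\to\{00,01,11\}$. Given $\xi$ and $\tau\in[T]$, let $y(u(i,a))$ be the first bit of $\xi(i,a)$, and let $y(v(i,a))$ be its second bit. Give each node $w$ and $z$ the least value allowed by (4).

The nodes $z$ then have values in $\{0,1,2\}$, and $y(w(i,a,j))-(\tau-j)^+\in\{0,1\}$. It follows that

$$|y(h+1)-y(h)|\le\lambda_h\quad(h<M),\qquad |y(1)+\tau-y(M)|\le\lambda_M .$$

We may therefore choose a 0/1 vector $x^{\xi,\tau}$ with $\lambda_h+y(h+1)-y(h)$ ones in $B_h$ for $h<M$, and with $\lambda_M+y(1)+\tau-y(M)$ ones in $B_M$. It satisfies $\mathbf 1x^{\xi,\tau}=n/2+\tau$, and it realizes the prescribed values of $y$ up to a common additive constant. This constant affects neither (4) nor (5). In particular $x^{\xi,\tau}\in P_I$.

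Let $S$ be the slack matrix of all cuts (5) and all points $x^{\xi,\tau}$, with entries $S(j,s;\xi,\tau)$. A *descent* of $s$ under $\xi$ is an index $i<p$ such that the second bit of $\xi(i,s_i)$ is 1 and the first bit of $\xi(i+1,s_{i+1})$ is 0.

**Lemma 4.** *The following holds for all $\xi$, $s$ and $j$.*

*(a) $S(j,s;\xi,j)$ is the number of descents of $s$ under $\xi$.*

*(b) If $\xi(i,s_i)=01$ for all $i$, then $S(j,s;\xi,\tau)$ equals the right-hand side of (2) for every $\tau\in[T]$.*

*Proof.* Put $t_i=y(u_{i+1})-y(v_i)+\delta_i$. At $x^{\xi,\tau}$, the summands in (5) are $(y(v_i)-y(u_i)+\tau-j)^+$ and $t_i^+$.

For (a), note that $y(v_i)\ge y(u_i)$ and $t_i^+=t_i+(-t_i)^+$. So for $\tau=j$ the left-hand side of (5) telescopes to $1+\sum_i(-t_i)^+$. We have $t_i=-1$ at a descent and $t_i\ge0$ otherwise.

In (b) all $t_i$ are nonpositive, so the left-hand side is $p(\tau-j+1)^+$. Subtract $\tau-j+1$ and recall that $p=T^2$. □

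## 4 The Slack Matrix of a Single Slice

Consider a factorization

$$S(j,s;\xi,\tau)=\sum_{k=1}^r\varphi_k(j,s)\,\gamma_k(\xi,\tau),\qquad \varphi_k,\gamma_k\ge0. \tag{6}$$

We look for one labeling $\xi$ such that, for $\tau=j$, each term of (6) is small on average over the sequences in Lemma 4(b). The functions $\varphi_k$ do not depend on $\xi$, which allows us to choose $\xi$ at random.

A nonempty family $\mathcal S$ of subsets of a finite set $X$ is *$\kappa$-spread* if every $J\subseteq X$ is contained in at most $\kappa^{-|J|}|\mathcal S|$ of its members. The following result originates with Alweiss, Lovett, Wu and Zhang [1] and was sharpened in [10, 14]. In this form it follows, for example, from Bell [5].

**Theorem 2 (Spread lemma).** *There is an absolute constant $K\ge1$ with the following property. Let $p\ge2$, $0<\varepsilon\le1/2$ and $\kappa\ge K\log(p/\varepsilon)$. Let $\mathcal S$ be a $\kappa$-spread family of subsets of $X$, each of size at most $p$. If $W$ contains each element of $X$ independently with probability $1/3$, then $W$ contains a member of $\mathcal S$ with probability at least $1-\varepsilon$.*

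Set

$$\kappa=9K\log q,\qquad \rho=\frac{4\kappa}q .$$

In this section $q$ exceeds a sufficiently large absolute constant. Since $p\le q^2$, we may then assume that $p\rho^3\le1$, and Theorem 2 applies with $\varepsilon=q^{-7}$.

We identify $s\in[q]^p$ with the set $\{(i,s_i)\mid i\in[p]\}$. A family $\mathcal A\subseteq[q]^p$ is *$d$-rich* if there are a nonempty subfamily $\mathcal B\subseteq\mathcal A$ and a set $J$ such that $|J|\le d$, every member of $\mathcal B$ contains $J$, and $\{s\setminus J\mid s\in\mathcal B\}$ is $\kappa$-spread. The family $[q]^p$ is $d$-rich for every $d\ge 0$, because $q\ge\kappa$.

We show that a family that is not rich is small, and that a rich family is likely to contain a sequence with few descents.

**Lemma 5.** *Let $Z=Z_1\times\dots\times Z_p$, where $Z_i\subseteq[q]$ and $|Z_i|\ge q/4$ for all $i$. If $\mathcal A$ is not $d$-rich, then $|\mathcal A\cap Z|\le\rho^{d+1}|Z|$.*

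*Proof.* Assume that $\mathcal A\cap Z$ is nonempty. Let $\mathcal A_J$ consist of the members of $\mathcal A\cap Z$ that contain $J$, and choose $J$ to maximize $\kappa^{|J|}|\mathcal A_J|$. By maximality, $\{s\setminus J\mid s\in\mathcal A_J\}$ is $\kappa$-spread. Hence $|J|\ge d+1$. The set $J$ fixes $|J|$ different coordinates, so comparison with the empty set gives

$$|\mathcal A\cap Z|\le\kappa^{|J|}|\mathcal A_J|\le\kappa^{|J|}(4/q)^{|J|}|Z|\le\rho^{d+1}|Z|. \qquad\square$$

**Lemma 6.** *Let $d\ge1$ and let $\mathcal A$ be $d$-rich. Choose the labels $\xi(i,a)$ independently and uniformly from $\{00,01,11\}$. With probability at least $1-q^{-7}$, some $s\in\mathcal A$ has at most $d-1$ descents.*

*Proof.* Fix $\mathcal B$ and $J$ as in the definition, and condition on the labels of the elements of $J$. Call a position $i$ *fixed* if it occurs in $J$, and *free* otherwise.

We assign a target label to each free position $i$. If no fixed position precedes $i$, the target is $00$. Otherwise, consider the element of $J$ at the last fixed position before $i$. The target is $00$ if the second bit of its label is 0, and $11$ if that bit is 1.

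Let $W$ be the set of pairs $(i,a)$ such that $i$ is free and $\xi(i,a)$ is the target of $i$. Each pair at a free position lies in $W$ independently with probability $1/3$. By Theorem 2, with probability at least $1-q^{-7}$ some $s\in\mathcal B$ has $s\setminus J\subseteq W$. If $i$ is a descent of this $s$, then $i+1$ is a fixed position other than the first one. There are at most $d-1$ such positions. □

For a labeling $\xi$, let $Z(\xi)$ be the set of all $s$ with $\xi(i,s_i)=01$ for every $i$.

**Lemma 7.** *If $r\le q^5$ in (6), there is a labeling $\xi$ with $Z(\xi)\neq\emptyset$ such that, for all $j\in[T]$ and $k\in[r]$,*

$$\frac1{|Z(\xi)|}\sum_{s\in Z(\xi)}\varphi_k(j,s)\,\gamma_k(\xi,j)\le4\rho^2. \tag{7}$$

*Proof.* For each $j$, $k$ and $d\in\{1,4\}$, let $\theta_d(j,k)$ be the largest value $\theta$ taken by $\varphi_k(j,\cdot)$ for which $\{s\mid\varphi_k(j,s)\ge\theta\}$ is $d$-rich. It exists because the smallest value gives the whole family $[q]^p$. By maximality,

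$$\{s\mid\varphi_k(j,s)>\theta_d(j,k)\}\quad\text{is not $d$-rich.} \tag{8}$$

These thresholds are determined before any labeling is chosen.

Now choose $\xi$ at random and apply Lemma 6 to the families $\{s\mid\varphi_k(j,s)\ge\theta_d(j,k)\}$. There are at most $2Tr\le2q^6$ of them. So with probability at least $1-2/q$, each contains a sequence with at most $d-1$ descents.

The set $Z(\xi)$ is the product of the sets $Z_i=\{a\mid\xi(i,a)=01\}$. By the Chernoff bound, all $|Z_i|$ are at least $q/4$ with probability at least $1-q^2e^{-q/96}$. As $q$ is large, we can fix a labeling for which both events occur.

Fix $j$ and $k$, and write $\gamma=\gamma_k(\xi,j)$. We may assume that $\gamma>0$. Each term of (6) is at most the corresponding entry of $S$, so Lemma 4(a) gives

$$\theta_1(j,k)\,\gamma=0,\qquad \theta_4(j,k)\,\gamma\le3,\qquad \varphi_k(j,s)\,\gamma\le p\quad\text{for all }s.$$

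By (8) and Lemma 5, the product $\varphi_k(j,s)\gamma$ is therefore positive for at most a fraction $\rho^2$ of the sequences in $Z(\xi)$. It exceeds 3 for at most a fraction $\rho^5$. Its average is at most $3\rho^2+p\rho^5\le4\rho^2$. □

## 5 The Lower Bound

Since Lemma 7 provides the same labeling for all slices, we can combine it with Lemma 2.

**Theorem 3.** *There are absolute constants $c'>0$ and $q_0$ such that, for $q\ge q_0$ and $2\le T\le q$, the matrix $S$ of Section 3 satisfies*

$$\operatorname{rk}_+(S)\ge c'\,\frac{T^3q^2}{\log^3q}.$$

*Proof.* Take a factorization (6) with $r=\operatorname{rk}_+(S)$. If $r>q^5$, then $r>T^3q^2$ and we are done. Otherwise let $\xi$ be given by Lemma 7, and define

$$f_j(k)=\frac1{|Z(\xi)|}\sum_{s\in Z(\xi)}\varphi_k(j,s),\qquad g_\tau(k)=\gamma_k(\xi,\tau).$$

The product $f_j\cdot g_\tau$ is the average of $S(j,s;\xi,\tau)$ over $s\in Z(\xi)$. By Lemma 4(b), it satisfies (2). By (7), Lemma 2 applies with $\eta=4\rho^2=64\kappa^2/q^2$ and yields

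$$r\ge\frac{T^3q^2}{192\,\kappa^2\,\lceil\log(8T^2)\rceil}.$$

The denominator is $O(\log^3q)$. □

*Proof of Theorem 1.* Put $q=\lfloor\sqrt N/T\rfloor$. Then $q\ge T$ and $N/4\le T^2q^2\le N$, so the system of Section 3 has the required size.

The points $x^{\xi,\tau}$ lie in the $T$ slices with $n/2+1\le\mathbf 1x\le n/2+T$. By Lemma 3, the cuts (5) are valid for every slice. Hence $S$ is a slack matrix both of $P_I$ and of the convex hull of these $T$ slices. Since $q^4\ge N/4$, Lemma 1 and Theorem 3 give the bound for all sufficiently large $N$. The remaining values of $N$ are covered by decreasing $c$. □

The result carries over to the covering polyhedra of [4, 6]. Substitute $\mathbf 1-x$ for $x$. The rows become $Ax\ge b'$ with $b'=A\mathbf 1-b$, and the points $x^{\xi,\tau}$ remain binary. The transformed cuts are valid for all integer solutions, because Lemma 3 uses only (4) and the integrality of $\tau$. The slack matrix is unchanged. Taking $T=\lfloor N^{1/4}\rfloor$, we obtain the following.

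**Corollary 1.** *There are circular ones matrices $A$ with arbitrarily many columns $n$ and $O(n)$ rows, and integer vectors $b,b'$ with entries $O(n)$, such that the integer hulls of both $\{x\ge0\mid Ax\le b\}$ and $\{x\ge0\mid Ax\ge b'\}$ have extension complexity $\Omega(n^{5/4}/\log^3n)$.*

## 6 The Facets of $P_I$ for the Case $b\in\{1,2\}^m$

We finish with the example on facet coefficients. Let $k\ge2$, and arrange $n=3k-1$ columns on a circle in the order

$$u_1,\dots,u_{k-1},\ v_1,\dots,v_k,\ w_1,\dots,w_k .$$

Write $[g,h]$ for the clockwise interval from column $g$ to column $h$. The rows are:

(i) $x([u_1,u_{k-1}])\le1$;

(ii) $x(I)\le1$ for each set $I$ of $k$ consecutive terms of the list $v_1,\dots,v_k,w_1,\dots,w_k$;

(iii) $x([u_i,w_i])\le2$ and $x([v_{i+1},u_i])\le2$ for each $i\in[k-1]$.

**Theorem 4.** *For this system, the inequality*

$$\sum_{i=1}^{k-1}x(u_i)+\sum_{j=1}^kj\,x(v_j)+\sum_{l=1}^k(k+1-l)\,x(w_l)\le k+1 \tag{9}$$

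*defines a facet of $P_I$. It has $k=(n+1)/3$ different coefficients.*

*Proof.* By (i) and (ii), an integer point of $P$ is binary and selects at most one column from each of the three groups. All coefficients of (9) are at most $k$, and those of the $u_i$ equal 1. So we only need to check points that select some $v_j$ and some $w_l$. By (ii) we have $j\le l$, which proves (9) if no $u_i$ is selected. If $u_i$ is selected as well, then (iii) gives $j\le i<l$, and (9) holds again.

The following sets are feasible and satisfy (9) with equality:

$$\{v_j,w_j\}\ \ (j\in[k]),\qquad \{u_i,w_1\},\ \{u_i,v_i,w_{i+1}\}\ \ (i\in[k-1]),\qquad \{u_1,v_k\}.$$

Suppose that their characteristic vectors all satisfy an equation $g\,x=g_0$, and put $\epsilon=g_0-g(w_1)$. The first two kinds of sets give $g(w_j)=g_0-g(v_j)$ and $g(u_i)=g(v_1)=\epsilon$. The triples give $g(v_{i+1})=g(v_i)+\epsilon$. The last set gives $g_0=(k+1)\epsilon$. Thus $(g,g_0)$ is a multiple of the coefficient vector of (9). Since $P_I$ contains $0$ and all unit vectors, it is full-dimensional, and (9) defines a facet. □
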